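# The price of Manhattan privacy: pure versus approximate differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manhattan privacy strengthens differential privacy by making the privacy loss proportional to the distance by which a record changes. Chatzikokolakis, Andrés, Bordenabe and Palamidessi observed that for sums, averages and percentiles it needs no additional noise. We determine how far this phenomenon extends. Consider tasks on $n$ records whose loss is 1-Lipschitz in each record. The *price* of Manhattan privacy is the worst-case factor by which a budget $\epsilon\le1$ must grow if the error may increase by $\rho n$. For pure privacy the price is at most $2/\rho$ on every universe. For $(\epsilon,\delta)$-privacy no universe-independent bound exists. On the $m$-dimensional cube with the normalized $\ell_p$ distance, the price is $\Theta(m^{\max(1/p,1/2)}/\rho)$ for all sufficiently small $\rho$ and all $0<\delta\le\min(e^{-m},\epsilon^2,e^{-60})$. In this range, adding noise to the records is therefore an optimal general conversion up to constants. We also give separations for larger $\delta$. For fixed $\epsilon$ and $\delta=m^{-2}$, a location task on the cube needs $O(\log m)$ records under differential privacy and $\Omega((m/\log m)^{1/4})$ under Manhattan privacy.

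## 1 Introduction

Differential privacy [1] gives the same protection to every change of a record, however small. The framework of $d$-privacy [2] can ask for more. If the universe of values carries a metric $d$ of diameter 1, we can require that replacing $v$ by $v'$ changes probabilities by a factor of at most $e^{\epsilon d(v,v')}$. This is privacy for the normalized Manhattan metric on databases, and we call it *Manhattan privacy*.

A notable finding of [2] is that this stronger guarantee can be free. For a class of real-valued queries that includes sums, averages and percentiles, the two sensitivities coincide, so the usual noise already gives Manhattan privacy. Many private algorithms, however, do not work by adding noise calibrated to a sensitivity. It is natural to ask whether *every* private solution of a Lipschitz problem can be strengthened cheaply.

We measure the cost by the factor by which $\epsilon$ must be multiplied when an additional error of $\rho$ per record is allowed. For pure privacy, the setting of [2], a factor $2/\rho$ always suffices. For approximate privacy, which [2] left for future work, the cost depends on the geometry of the universe. In dimension $m$, and for small $\delta>0$, it is of order $m/\rho$ for the $\ell_1$ distance and $\sqrt m/\rho$ for the Euclidean and Maximum distances. These bounds persist as $\delta$ tends to zero, so in high dimension the price is discontinuous at $\delta=0$.

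The reason is that an approximately private mechanism can publish a long piece of information exactly, provided that no single record can alter it. We construct problems in which such information is stable under arbitrary changes of a few records, but can be rewritten by moving all the records very slightly.

**Related work** Our starting point is Propositions 4 and 5 of [2]. The closest later work is by Imola, Roy Chowdhury and Chaudhuri [3], who use the same approximate definition as we do, with the earth mover's distance on records. They design mechanisms for linear and item-wise queries and compare their accuracy with that of differentially private ones. Ghazi, Kumar, Manurangsi and Steinke [4] study per-attribute privacy, which up to scaling is Manhattan privacy on a Hamming cube. They give pure and concentrated algorithms whose per-attribute parameter beats the per-person one. Both papers make the comparison for particular problems, whereas we bound the worst case over all Lipschitz problems.

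One separation follows from standard arguments. For the mean of $m$ binary attributes, Gaussian noise needs about $\sqrt{m\ln(1/\delta)}/\epsilon$ records, while Manhattan privacy for the normalized $\ell_1$ distance needs about $m/\epsilon$. This gap is at most of order $\sqrt m$, where we obtain $m$, and it vanishes for $\delta\le e^{-m}$. We know of no earlier dimension-dependent separation for the Euclidean or Maximum distance.

The quantities $\log|\mathcal V|$ and $m^{\max(1/p,1/2)}$ also govern random partitions of metric spaces [5, 6], where graphs of large girth are a familiar obstruction. Our examples must in addition be *easy* for differential privacy, and arranging this is the main difficulty. Our upper bounds are short applications of known techniques, which we credit where they are used.

**Contribution** For $\epsilon\le1$, and for sufficiently small $\rho$ in the lower bounds, we prove the following.

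- For $\delta=0$ the price is at most $2/\rho$, and this order is attained. For every $\delta$ it is $O(\log|\mathcal V|/\rho)$ on a finite universe $\mathcal V$ and $O(m^{\max(1/p,1/2)}/\rho)$ on the $\ell_p$ cube.
- Our main result is a matching lower bound on the cube, for all $m$ and $p$, when $0<\delta\le\min(e^{-m},\epsilon^2,e^{-60})$. In the same range it shows that the bound for finite universes is tight in the worst case.
- For fixed $\epsilon$ and $\delta$ of order $1/\log|\mathcal V|$, some graph metrics have price $\Omega(\log|\mathcal V|/\log\log|\mathcal V|)$. For fixed $\epsilon$ and $\delta=m^{-2}$, every $\ell_p$ cube has price at least $m^{1/4-o(1)}$.

**Plan of the paper** Section 2 fixes the definitions and Section 3 gives the upper bounds. Section 4 proves the main lower bound, Section 5 treats larger $\delta$, and Section 6 concludes.

## 2 Preliminaries

**Metrics** A *universe* is a metric space $(\mathcal V,d)$ of diameter 1. For databases $x,x'\in\mathcal V^n$ let $d_1(x,x')=\sum_i d(x_i,x_i')$. Two databases are *adjacent* if they differ in one record.

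On $\mathbb R^m$ we use the normalized norms $\|z\|_p=(\frac1m\sum_k|z_k|^p)^{1/p}$ and $\|z\|_\infty=\max_k|z_k|$, which are nondecreasing in $p$. The usual Euclidean length and inner product are written $|z|$ and $\langle\cdot,\cdot\rangle$. The universe $Q_p^m$ is $[-\frac12,\frac12]^m$ with the distance $\|\cdot\|_p$. We set
$$\kappa=m^{\max(1/p,\,1/2)},\qquad\text{so that}\qquad |z|\le\kappa\|z\|_p .$$

**Privacy** A mechanism $K$ maps databases to probability measures on a set $\mathcal Y$. All maps are assumed measurable. The mechanism is *$(\epsilon,\delta)$-Manhattan private* if
$$K(x)(Z)\le e^{\epsilon d_1(x,x')}K(x')(Z)+\delta$$
for all adjacent $x,x'$ and all events $Z$. Replacing $d_1(x,x')$ by 1 gives the weaker notion of $(\epsilon,\delta)$-differential privacy. For $\delta=0$, Manhattan privacy is the $\epsilon\widetilde d_1$-privacy of [2]. Changing records one at a time gives the following.

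**Lemma 1.** *If $K$ is $(\epsilon,\delta)$-Manhattan private and $x,x'$ differ in at most $k$ records, then $K(x)(Z)\le e^{\epsilon d_1(x,x')}\big(K(x')(Z)+k\delta\big)$.*

**Tasks** A *task* is a loss function $\ell:\mathcal V^n\times\mathcal Y\to[0,\infty)$ with $|\ell(x,y)-\ell(x',y)|\le d_1(x,x')$. The error of a mechanism is
$$\operatorname{err}(K)=\sup_x\ \mathbb E_{y\sim K(x)}\,\ell(x,y).$$
A query $f$ with values in a metric space $(\mathcal Y,d_{\mathcal Y})$ is *1-sensitive* if $d_{\mathcal Y}(f(x),f(x'))\le d_1(x,x')$. It defines the task $\ell(x,y)=d_{\mathcal Y}(f(x),y)$. The queries in the class $\mathcal C$ of [2] are of this kind.

**Definition 1.** *The price $P(\mathcal V,\epsilon,\delta,\rho)$ is the infimum of the numbers $L\ge0$ with the following property. For every $n$, every task on $\mathcal V^n$ and every $(\epsilon,\delta)$-differentially private $K$, some $(L\epsilon,\delta)$-Manhattan private $K'$ has $\operatorname{err}(K')\le\operatorname{err}(K)+\rho n$.*

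From now on $0<\epsilon\le1$ and $\rho>0$. The budget $\epsilon'$ of a Manhattan private mechanism is unrestricted.

## 3 Strengthening a private mechanism

### 3.1 Pure privacy

We run the exponential mechanism [7] over the output distribution of $K$ on a fixed database. The use of that distribution comes from private learning [8].

**Theorem 1.** *Every universe has $P(\mathcal V,\epsilon,0,\rho)\le2/\rho$. If $\rho\le1/8$, then $P([0,1],\epsilon,0,\rho)\ge1/(144\rho)$.*

*Proof.* Fix a database $x^0$, and put $\mu=K(x^0)$ and $\lambda=\epsilon/\rho$. Let $K'(x)$ have density proportional to $e^{-\lambda\ell(x,y)}$ with respect to $\mu$. This weight and its integral each change by a factor of at most $e^{\lambda d_1(x,x')}$, so $K'$ is $(2\lambda,0)$-Manhattan private.

By the Gibbs variational principle, $K'(x)$ minimizes $\lambda\,\mathbb E_\nu\ell(x,\cdot)+\mathrm{KL}(\nu\|\mu)$ over probability measures $\nu$. Since $K(x)\le e^{\epsilon n}\mu$, comparison with $\nu=K(x)$ gives
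$$\lambda\,\mathbb E_{K'(x)}\ell(x,\cdot)\le\lambda\,\mathbb E_{K(x)}\ell(x,\cdot)+\epsilon n .$$
This proves the upper bound.

For the lower bound let $s=8\rho$, $n=\lceil8/\epsilon\rceil$ and $f(x)=\sum_i\min(x_i,s)$. Laplace noise has error $s/\epsilon\le\rho n$. The databases $(0,\dots,0)$ and $(s,\dots,s)$ are at distance $sn$, and so are their answers. If $\epsilon'\le\epsilon/(144\rho)$, then $\epsilon'sn\le\frac12$. The errors of an $(\epsilon',0)$-Manhattan private mechanism on these two databases then sum to at least $e^{-1/2}sn>4\rho n$, so one of them exceeds $2\rho n$. ∎

### 3.2 Approximate privacy

When $\delta>0$, the measure $K(x^0)$ need not dominate $K(x)$. We perturb the input instead. The analysis is a form of amplification by coupling [9].

**Lemma 2.** *Let $H$ be a randomized map from $\mathcal V$ to $\mathcal V$. Suppose that $\mathbb E\,d(v,H(v))\le\rho$, and that the total variation distance between $H(v)$ and $H(v')$ is at most $\Lambda\,d(v,v')$, for all $v,v'$. Then $P(\mathcal V,\epsilon,\delta,\rho)\le2\Lambda$.*

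*Proof.* Let $K'$ apply $H$ independently to all records and then run $K$. The error grows by at most $\rho n$.

Let $x,x'$ differ in record $i$, and let $\beta\le1$ be the total variation distance between $H(x_i)$ and $H(x_i')$. Let $F(v)$ be the probability of an event $Z$ given that record $i$ is perturbed to $v$, and put $a=\inf F$. Privacy of $K$ gives $\sup F\le e^\epsilon a+\delta$. Hence
$$K'(x)(Z)-K'(x')(Z)\le\beta\big((e^\epsilon-1)a+\delta\big)\le2\epsilon\beta\,K'(x')(Z)+\delta .$$
Finally, $1+2\epsilon\beta\le e^{2\Lambda\epsilon d_1(x,x')}$. ∎

**Theorem 2.** *For every $\delta\ge0$, a finite universe has $P(\mathcal V,\epsilon,\delta,\rho)\le4\ln|\mathcal V|/\rho$, and $P(Q_p^m,\epsilon,\delta,\rho)\le\pi\kappa/\rho$.*

*Proof.* In the finite case let $H(v)$ give $u$ probability proportional to $e^{-\lambda d(v,u)}$, with $\lambda=\ln|\mathcal V|/\rho$. The normalizing sum is at least 1, so $\lambda\,\mathbb E\,d(v,H(v))$ is at most the entropy of $H(v)$, and hence at most $\ln|\mathcal V|$. Probability ratios are at most $e^{2\lambda d(v,v')}$, so Lemma 2 applies with $\Lambda=2\lambda$.

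On the cube, add to each coordinate independent noise with density $\psi(z)=\rho^{-1}\cos^2(\pi z/2\rho)$ on $[-\rho,\rho]$, and clip to $[-\frac12,\frac12]$. A record moves by at most $\rho$. We have $\int\psi'=0$ and $\int(\psi')^2/\psi=\pi^2/\rho^2$. By Cauchy–Schwarz, the derivative of the product density along a vector $z$ has $L_1$ norm at most $\pi|z|/\rho$. Integrating from $v$ to $v'$ shows that Lemma 2 applies with $\Lambda=\pi\kappa/(2\rho)$. ∎

## 4 A matching lower bound

We now show that, for small $\delta$, even a mechanism designed for the query at hand cannot in general improve on input perturbation.

**Theorem 3.** *Let $m\ge1$, $1\le p\le\infty$, $\rho\le2^{-14}$ and $0<\delta\le\min(e^{-m},\epsilon^2,e^{-60})$. Put $t=\ln(1/\delta)$ and $n_0=\lceil3072\,t/\epsilon\rceil$. For every multiple $n$ of $n_0$ there is a 1-sensitive query on $(Q_p^m)^n$ such that:*

1. *some $(\epsilon,\delta)$-differentially private mechanism has error at most $\rho n$;*
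2. *every $(\epsilon',\delta)$-Manhattan private mechanism with $\epsilon'\le10^{-7}\epsilon\kappa/\rho$ has error at least $4\rho n$.*

The query reads the database as about $m$ noisy codewords, with each record contributing one symbol to each word. A differentially private mechanism can test all the words for stability at once. Under Manhattan privacy, on the other hand, replacing an entire word is a small change.

We take $n=n_0$ until the end of Section 4.3, and set $s=256\rho\le1/64$.

### 4.1 The query

Let $M$ be the largest power of two not exceeding $m$. We choose orthonormal vectors $u_1,\dots,u_M\in\mathbb R^m$. For $p\le2$ they are standard basis vectors. For $p>2$ they are the rows of a Hadamard matrix of order $M$, divided by $\sqrt M$ and padded with zeros. In both cases
$$\|u_j\|_p\le\frac{\sqrt2}{\kappa},\qquad\frac1m\sum_j|\langle u_j,z\rangle|\le\|z\|_{\min(p,2)} .\tag{1}$$
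For $p>2$, the second inequality follows from the Cauchy–Schwarz and Bessel inequalities.

Let $\mathcal W\subseteq\{\pm1\}^n$ be maximal among the sets that are closed under negation and have pairwise Hamming distances at least $n/4$. Every word is within distance $n/4$ of $\mathcal W$, so Hoeffding's inequality gives $|\mathcal W|\ge e^{n/8}$.

For $x\in(\mathbb R^m)^n$, $j\le M$ and $c\in\mathcal W$, define
$$f(x)_{j,c}=\max\Big(0,\ \frac{sn}4-\sum_{i=1}^n\min\big(|\langle u_j,x_i\rangle-sc_i|,\,2s\big)\Big).$$
Answers are real matrices, with distance
$$d_{\mathcal Y}(y,y')=\frac1m\sum_j\max_c|y_{j,c}-y'_{j,c}| .$$

By (1), $f$ is 1-sensitive for $\|\cdot\|_{\min(p,2)}$, and therefore for $\|\cdot\|_p$. Each entry changes by at most $2s$ between adjacent databases. Each row has at most one positive entry, because $\sum_i\min(|a_i-b_i|,2s)$ is a metric on $\mathbb R^n$ in which the points $sc$ are at least $sn/2$ apart.

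### 4.2 A differentially private mechanism

We combine propose-test-release [10] with $\ell_\infty$-norm noise [11, 12]. Let $h_j(x)=\max_cf(x)_{j,c}$. Draw $\xi\in\mathbb R^M$ with density proportional to $\exp(-\epsilon\|\xi\|_\infty/2s)$. Then $z=h(x)+\xi$ is $(\epsilon,0)$-differentially private.

The variable $\epsilon\|\xi\|_\infty/2s$ has the Gamma distribution with shape $M$ and scale 1. Its moment generating function at $\frac12$ equals $2^M$. With $\tau=8st/\epsilon$, and since $M\le t$, we get
$$\Pr[\|\xi\|_\infty>\tau]\le2^Me^{-2t}\le\delta .$$

The mechanism treats each row $j$ as follows. If $z_j>\tau+2s$, it reports $z_j$ at the first codeword maximizing $f(x)_{j,c}$ and zero elsewhere. Otherwise it reports a zero row. Call the resulting matrix $G_x(z)$.

Let $x'$ be adjacent to $x$, and suppose that $\|z-h(x)\|_\infty\le\tau$. Every row with $z_j>\tau+2s$ then has $h_j(x)>2s$. Its maximizing entry remains positive for $x'$, so it is also the unique maximizer for $x'$. Thus $G_x(z)=G_{x'}(z)$, and
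$$K(x)(Z)\le\delta+\Pr[G_{x'}(h(x)+\xi)\in Z]\le\delta+e^\epsilon K(x')(Z).$$

A row that passes the test has error $|\xi_j|$. Any other row has error $h_j(x)\le\tau+2s+|\xi_j|$. The expected error is therefore at most
$$\tau+2s+\frac{2sM}\epsilon\le\frac{12st}\epsilon\le\rho n .$$
This proves the first claim.

### 4.3 Manhattan private mechanisms

Let $K'$ be as in the second claim. Draw $c^1,\dots,c^M$ independently and uniformly from $\mathcal W$, and put
$$x_i=s\sum_jc^j_i\,u_j .$$
Row $j$ of $f(x)$ equals $sn/4$ at $c^j$ and zero elsewhere. Let $\bar x$ be $x$ with all coordinates clipped to $[-\frac12,\frac12]$.

*Clipping has little effect.* For $p\le2$ we have $\bar x=x$. For $p>2$, each unpadded coordinate of $x_i$ is $s/\sqrt M$ times a sum of $M$ independent uniform signs, so its fourth moment is at most $3s^4$. Clipping moves a number $a$ by at most $a^2/2$. Hence $\mathbb E\|x_i-\bar x_i\|_2\le s^2$, and in both cases
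$$\mathbb E\,d_{\mathcal Y}(f(x),f(\bar x))\le s^2n\le sn/64 .\tag{2}$$

*No codeword can be recovered.* Let $\hat c^j(y)$ be the first position of a maximum in row $j$ of $y$. Form $x'$ by replacing $c^j$ with an independent copy. By (1), and because clipping does not increase distances,
$$\epsilon'd_1(\bar x,\bar x')\le\frac{3sn\epsilon'}{\kappa}\le768\cdot3073\cdot10^{-7}\,t\le\frac t4 .$$
The database $\bar x'$ is independent of $c^j$. Apply Lemma 1 to the event $\{y:\hat c^j(y)=c^j\}$ and take expectations. For $y\sim K'(\bar x)$ this gives
$$\Pr[\hat c^j(y)=c^j]\le e^{t/4}\big(e^{-n/8}+n\delta\big)\le e^{-3t/4}+3073\,t\,e^{-t/4}\le\frac12 .$$
Here we used $n\ge8t$, $1/\epsilon\le e^{t/2}$ and $t\ge60$.

Whenever $\hat c^j(y)\ne c^j$, some entry in row $j$ of $y$ differs from that of $f(x)$ by at least $sn/8$. Since $M\ge m/2$, we obtain $\mathbb E\,d_{\mathcal Y}(y,f(x))\ge sn/32$. By (2), $\operatorname{err}(K')\ge sn/64=4\rho n$.

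If $n$ is a larger multiple of $n_0$, apply $f$ to each block of $n_0$ records and add the distances between answers. The mechanism of Section 4.2 runs separately on the disjoint blocks. For the lower bound, draw the blocks independently. Resampling one codeword changes at most $n_0$ records, so the estimates above hold in each block, and the errors add. This proves Theorem 3. ∎

**Corollary.** *Under the hypotheses of Theorem 3,*
$$10^{-7}\,\kappa/\rho\ \le\ P(Q_p^m,\epsilon,\delta,\rho)\ \le\ \pi\kappa/\rho .$$
*If moreover $m$ is a power of two, some universe of size $2^m+2$ has price $\Theta(\log|\mathcal V|/\rho)$.*

*Proof.* Combine Theorems 2 and 3. For the last statement take $p=1$ and restrict the query to $\mathcal V=\{\pm s\}^m\cup\{\pm(\frac12,\dots,\frac12)\}$. This set has diameter 1 and contains all the records used in Section 4.3. ∎

Since $n$ can be arbitrarily large, $\delta$ need not be exponentially small in the number of records. It must, however, be exponentially small in the dimension. The next section relaxes this requirement, at the cost of weaker bounds.

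## 5 Larger values of $\delta$

A *location task* consists of a finite set of sites $g$, their positions $\phi(g)\in\mathcal V$, sets $A(g)\subseteq\mathcal Y$ of acceptable answers, and a radius $\theta$. Write $x^g$ for the database whose records all equal $\phi(g)$, and say that $x$ is *near* $g$ if $d_1(x,x^g)<\theta n$. For each $n$, the loss is
$$\ell(x,y)=\max\big(\{0\}\cup\{\theta n-d_1(x,x^g):y\notin A(g)\}\big).$$
This is a maximum of 1-Lipschitz functions of $x$, so it is a task. We use two immediate facts.

- If on every $x$ the answer is acceptable for all sites near $x$ with probability at least $\frac45$, the error is at most $\theta n/5$.
- If on some $x^g$ the answer lies in $A(g)$ with probability below $\frac12$, the error exceeds $\theta n/2$.

Both examples use the following variant of the choosing mechanism of [13].

**Lemma 3.** *Let $w(x,y)\ge0$ be an integer score that changes by at most 1 between adjacent databases. Suppose that each database has at most $N$ answers of positive score, where $N\ge1$. If $0<\delta\le1$ and $e^{\epsilon n/10}\ge4N/(\epsilon\delta)$, there is an $(\epsilon,\delta)$-differentially private mechanism with the following property. Whenever some score is at least $2n/5$, it returns an answer of score above $n/5$ with probability at least $1-\delta$.*

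*Proof.* Give weight $e^{\epsilon w(x,y)/2}$ to each answer of positive score, and weight $W=e^{\epsilon n/10}$ to a failure symbol. Sample in proportion to the weights, and return a fixed answer on failure. Let $S_x$ be the total weight.

From one database to an adjacent one, each weight grows by a factor of at most $e^{\epsilon/2}$. The only exceptions are at most $N$ weights that go from 0 to $e^{\epsilon/2}\le2$. Since $(e^{\epsilon/2}-1)W\ge2N$,
$$S_{x'}\le e^{\epsilon/2}(S_x-W)+2N+W\le e^{\epsilon/2}S_x .$$
Thus $K(x)(Z)\le e^\epsilon K(x')(Z)+2N/W$, and $2N/W\le\delta$.

If some score is at least $2n/5$, then $S_x\ge W^2$. The unwanted outcomes have total weight at most $(N+1)W$, so their probability is at most $2N/W$. ∎

### 5.1 Graphs of large girth

**Theorem 4.** *There is an absolute constant $C$ such that, for every integer $R\ge1$, some universe with $R\le\ln|\mathcal V|\le17R$ has a location task with $\theta=1/20$ and the following properties.*

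1. *If $0<\delta\le1/16$ and $n\ge C\epsilon^{-1}\ln(R/(\epsilon\delta))$, some $(\epsilon,\delta)$-differentially private mechanism has error at most $\theta n/5$.*
2. *If $\delta\le1/(16n)$ and $\epsilon'n\le R$, every $(\epsilon',\delta)$-Manhattan private mechanism has error above $\theta n/2$.*

*Proof.* By the theorem of Erdős and Sachs [14], for every $k\ge3$ there is a connected 16-regular graph of girth at least $k$ with at most $16^k$ vertices. Take $k=6R$. Balls of radius $2R$ then induce trees, which also gives $\ln|\mathcal V|\ge R$. Let $D$ be the graph distance and $d=\min(D/R,1)$. Sites and answers are vertices, $\phi$ is the identity, and $A(g)=\{y:D(y,g)<R\}$.

*First claim.* Removing $y$ from its ball of radius $R$ leaves 16 branches. Let $w(x,y)$ be the minimum, over these branches, of the number of records that lie in the ball but outside the branch. This score changes by at most 1 between adjacent databases.

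A vertex of positive score is either a record, or lies on the unique path of length at most $2R$ between two records. So we can take $N=2Rn^2$, and Lemma 3 applies when $C$ is large enough.

Suppose that $x$ is near $g$, and let $B$ be the tree $\{v:D(v,g)<R/4\}$. Fewer than $n/5$ records lie outside $B$. The tree has a centroid, that is, a vertex with at most half of the records of $B$ in each of its branches. Its score is at least $2n/5$.

Now let $y\notin B$. If $B$ meets the ball of radius $R$ around $y$, then $B$ is a connected subset of the tree of radius $2R$ around $y$, and it avoids $y$. So $B$ meets at most one branch at $y$, and $w(x,y)<n/5$. An answer of score above $n/5$ is therefore acceptable for every site near $x$.

*Second claim.* Let $(g,g')$ be a uniformly random directed edge, and put
$$Z=\{y: D(y,g)<R,\ D(y,g')=D(y,g)+1\}.$$
For fixed $g$ and $y\in A(g)$, at least 15 choices of $g'$ give $y\in Z$. For fixed $g'$ and $y$, at most one choice of $g$ does. Since $d_1(x^g,x^{g'})=n/R$, Lemma 1 yields
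$$\tfrac{15}{16}\,\mathbb E\,K'(x^g)(A(g))\le\mathbb E\,K'(x^g)(Z)\le e\big(\tfrac1{16}+n\delta\big)\le\tfrac e8 .$$
Hence $K'(x^g)(A(g))<\frac12$ for some $g$. ∎

Fix $\epsilon$ and $\rho\le1/100$, and let $R$ grow. With $\delta=1/R$ both claims apply at some $n=O(\epsilon^{-1}\log R)$, so the price is $\Omega(\log|\mathcal V|/\log\log|\mathcal V|)$. With $\delta=R^{-2}$ and equal budgets, differential privacy needs $O(\log R)$ records and Manhattan privacy needs $\Omega(R)$.

### 5.2 The cube

In our last example, the number of records needed for differential privacy does not depend on the universe at all.

**Theorem 5.** *There are absolute constants $\theta,c,C>0$ such that, for all sufficiently large $m$ and all $1\le p\le\infty$, the universe $Q_p^m$ has a location task of radius $\theta$ with the following properties.*

1. *If $0<\delta\le1/10$ and $n\ge C\epsilon^{-1}\ln(1/(\epsilon\delta))$, some $(\epsilon,\delta)$-differentially private mechanism has error at most $\theta n/5$.*
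2. *If $\delta\le1/(mn)$ and $\epsilon'n\le c(m/\ln m)^{1/4}$, every $(\epsilon',\delta)$-Manhattan private mechanism has error above $\theta n/2$.*

Each site will carry $M$ labels, any one of which locates it well enough. Nearby sites share most of their labels, so a random label can be released by a private vote. Yet for every acceptable answer there is a small move of the site that the answer detects.

The labels are cosets of groups generated by elementary matrices, as in the complexes of Kaufman and Oppenheim [15]. Voting after a shared random choice is also the idea behind [16].

**The sites** Let $M=\lfloor c_0\sqrt{m/\ln m}\rfloor$ for a small absolute constant $c_0$, and let $q\in[16M,32M]$ be prime. For large $m$ we have $M\ge3$ and $16M\le m$. Sites and answers are the elements of
$$\Gamma=\mathrm{GL}_M\big(\mathbb F_q[T]/(T^4)\big),\qquad|\Gamma|\le q^{4M^2}.$$
The *degree* of a nonzero vector or matrix is the largest exponent in $\{0,1,2,3\}$ with a nonzero coefficient.

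For $j<M$ let $E_j$ be the matrix unit in position $(j,j+1)$, and let $E_M$ be $T$ times the unit in position $(M,1)$. A *$j$-move* is right multiplication by $I+aE_j$, with $a\in\mathbb F_q$. Let $\Gamma_j$ be the group generated by all $I+aE_i$ with $i\ne j$. The $j$-th *label* of $g$ is the coset $g\Gamma_j$. A $j$-move preserves all the other labels.

A nonzero product of matrices $E_i$ has cyclically consecutive indices. If it avoids $E_j$, it contains $E_M$ at most once. Hence every element of $\Gamma_j$ has degree at most 1. We define
$$A(g)=\{y\in\Gamma:\deg(y^{-1}g)\le2\}.$$

The positions are given by random Fourier features [17]. Put $\gamma=1/100$ and $\theta=\gamma^2/36$.

**Lemma 4.** *There is a map $\phi:\Gamma\to[-\frac12,\frac12]^m$ such that every move changes $\phi$ by at most $1/\sqrt M$ in $\|\cdot\|_\infty$, and any two sites that differ in at least $\gamma M$ labels are at distance at least $\gamma/18$ in $\|\cdot\|_1$.*

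*Proof.* For $k\le\lfloor m/2\rfloor$ let
$$\omega_k(g)=M^{-1/2}\sum_j\xi(k,j,g\Gamma_j),$$
where the values of $\xi$ are independent uniform signs. The coordinates of $\phi(g)$ are $\frac12\cos\omega_k(g)$ and $\frac12\sin\omega_k(g)$, followed by a zero if $m$ is odd. A move changes each angle by at most $2/\sqrt M$, which gives the first property.

Let $g,g'$ differ in $r\ge\gamma M$ labels. The variables $X_k=\frac12\big(1-\cos(\omega_k(g)-\omega_k(g'))\big)$ are independent and lie in $[0,1]$. They satisfy
$$\mathbb EX_k=\tfrac12\big(1-\cos^{2r}(M^{-1/2})\big)\ge\tfrac12(1-e^{-\gamma})\ge\gamma/3 .$$
The $k$-th pairs of coordinates are at Euclidean distance $\sqrt{X_k}\ge X_k$. By Hoeffding's inequality, the average of the $X_k$ is at least $\gamma/6$ except with probability $\exp(-\lfloor m/2\rfloor\gamma^2/18)$. When it is, $\|\phi(g)-\phi(g')\|_1\ge\gamma/18$. For small $c_0$, a union bound over the at most $q^{8M^2}$ pairs completes the proof. ∎

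The next lemma explains how an answer detects a move. Let $B\in\Gamma$ have columns $B_1,\dots,B_M$, and set $B_{M+1}=B_1$. Put $b_j=B_j$ for $j<M$ and $b_M=TB_M$. These vectors are nonzero, because $B$ is invertible modulo $T$. We say that $j$ is *exposed* in $B$ if $\deg b_j>\deg B_{j+1}$.

**Lemma 5.** *If $\deg B\le2$, some index is exposed in $B$. For every $B\in\Gamma$ and every $j$, there is at most one $a\in\mathbb F_q$ such that $j$ is exposed in $B(I+aE_j)$.*

*Proof.* If $\deg B\le2$, then $\deg b_M=\deg B_M+1$. If no index were exposed, we would get the contradiction
$$\deg B_1\le\dots\le\deg B_M<\deg b_M\le\deg B_1 .$$

A $j$-move keeps $b_j$ and replaces $B_{j+1}$ by $B_{j+1}+ab_j$. For $j$ to be exposed afterwards, the coefficient of $T^{\deg b_j}$ in this sum must vanish. This happens for at most one $a$. ∎

*Proof of Theorem 5. First claim.* Round each record $x_i$ to a site $g_i$ with the nearest position, breaking ties by a fixed rule. Choose $j$ uniformly, and score each coset of $\Gamma_j$ by the number of indices $i$ for which it contains $g_i$. Apply Lemma 3 with $N=n$, which is allowed when $C$ is large enough. Return a fixed element of the selected coset. This is private for each $j$, and hence for random $j$.

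Let $x$ be near $g$. Fewer than $\gamma n$ records are at distance $\gamma/36$ or more from $\phi(g)$. Every other record has $\|\phi(g_i)-\phi(g)\|_p<\gamma/18$, so $g_i$ and $g$ differ in fewer than $\gamma M$ labels.

The expected fraction of indices with $g_i\notin g\Gamma_j$ is thus at most $2\gamma$. By Markov's inequality it is at most $\frac15$ with probability at least $\frac9{10}$. In that case $g\Gamma_j$ has score at least $4n/5$, and every other coset has score at most $n/5$. The answer $y$ therefore lies in $g\Gamma_j$ with probability at least $\frac9{10}-\delta\ge\frac45$.

If $x$ is near any site $g'$, then $\|\phi(g)-\phi(g')\|_p<2\theta<\gamma/18$, so $g\Gamma_k=g'\Gamma_k$ for some $k$. For $y\in g\Gamma_j$, the matrix $y^{-1}g'$ lies in $\Gamma_j\Gamma_k$ and has degree at most 2. Thus $y\in A(g')$.

*Second claim.* Choose $c$ so that the hypothesis gives $\epsilon'n\le\sqrt M$. Fix $j$, draw $g'\in\Gamma$ and $a\in\mathbb F_q$ independently and uniformly, and put $g=g'(I+aE_j)$. Then $g$ is uniform and $d_1(x^g,x^{g'})\le n/\sqrt M$.

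Let $Z_j(g)$ be the set of answers $y$ for which $j$ is exposed in $y^{-1}g$. An answer drawn from $K'(x^{g'})$ is independent of $a$ given $g'$, so Lemma 5 gives $\mathbb E\,K'(x^{g'})(Z_j(g))\le1/q$. By Lemma 1,
$$\mathbb E\,K'(x^g)(Z_j(g))\le e\Big(\frac1q+n\delta\Big)\le\frac e{8M}.$$
Lemma 5 also gives $A(g)\subseteq\bigcup_jZ_j(g)$. Summing over $j$, we obtain $\mathbb E\,K'(x^g)(A(g))\le e/8<\frac12$. ∎

For fixed $\epsilon$, $\rho\le\theta/4$ and $\delta=m^{-2}$, both claims apply at some $n=O(\epsilon^{-1}\log m)$. The price of $Q_p^m$ is then $\Omega(m^{1/4}/\log^{5/4}m)$.

## 6 Conclusion

The observation of [2] that Manhattan privacy can come at no cost has a general counterpart for pure privacy: every Lipschitz task can be strengthened at a price that depends only on the tolerated error. For approximate privacy this fails. When $\delta$ is small enough, the price on the $\ell_p$ cube has exact order $m^{\max(1/p,1/2)}/\rho$, and perturbing the input attains it. These are worst-case statements, and particular queries, such as those of [2], remain free.

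Two gaps are left for larger $\delta$. On finite universes with $\delta$ of order $1/\log|\mathcal V|$, our bounds differ by a factor $\log\log|\mathcal V|$. On the Euclidean cube with $\delta=m^{-2}$, the exponent of $m$ lies between $1/4$ and $1/2$, and we have not determined it.
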